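# The Exact $\ell^p$ Cost of Data Poisoning Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic bandit algorithms learn from rewards that an attacker may be able to alter. Liu and Shroff (2019) showed that any algorithm with logarithmic regret can be hijacked at $\ell^1$ cost $O(\log T)$, and they regarded the choice of norm as immaterial. We determine how far this cost can be lowered in every $\ell^p$ norm, $1\le p<\infty$, for unit-variance Gaussian rewards. For $p=2$, and for no other $p$, all asymptotically optimal algorithms are equally vulnerable to an attacker who sees the pulled arm but not the current noise. Promoting the second-best arm costs $(1+o(1))\sqrt{2\log T}$ whatever the gaps, and a fraction $x$ of this budget causes worst-case regret $T^{2x-x^2+o(1)}$. We give a black-box defense that extends this guarantee to attackers who know all rewards in advance, while preserving asymptotic optimality. We also find the exact cost of hijacking UCB and Thompson Sampling for every $p$.

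## 1. Introduction

Bandit algorithms select advertisements, articles and treatments using feedback that other parties can often modify. To assess this threat, one needs to know how much modification an attack requires, and how much that amount depends on the algorithm.

Jun et al. (2018) designed attacks that make $\epsilon$-greedy and UCB pull a target arm in almost every round. Liu and Shroff (2019) studied attacks that need no knowledge of the algorithm. Their oracle constant attack lowers each non-target arm by a fixed amount and hijacks any learner with logarithmic regret at cost $O(\log T)$. They measure online attacks in $\ell^1$ and offline attacks in $\ell^2$, and remark that their results extend to any norm. They prove no lower bound on the optimal cost.

Later work gave lower bounds for particular algorithms. For rewards in $[0,1]$, Rangi et al. (2022) showed that UCB withstands an $\ell^1$ budget of $(\log T)^{1-\eta}$. For unbounded rewards, Zuo (2024) attacked UCB and Thompson Sampling at $\ell^1$ cost $\sqrt{\log T}$, up to $\log\log T$ factors. He proved two-armed lower bounds with leading terms $0.22\sqrt{\log T}$ and $0.1\sqrt{\log T}$ respectively. These results leave open the constants, the other norms, and whether any lower bound holds for all algorithms at once.

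We address these questions for Gaussian rewards. Write $L=\log T$. Our contributions are the following.

1. We find the exact leading cost of hijacking UCB and Thompson Sampling, for every finite $p\ge1$ and any number of arms. The two constants above become $3$ and $\sqrt2$. For $p\ge2$, we also find the exact trade-off between clean regret and regret under attack.
2. We show that in $\ell^2$ the worst-case regret exponent under attack is the same for *every* asymptotically optimal algorithm, provided the attacker does not see the current noise. The cost of promoting the second-best arm is also the same. Examples show that this fails for each $p\ne2$.
3. We give a defense that treats the learner as a black box and removes the restriction on the attacker. It is a counterpart to the black-box attack of Liu and Shroff, and the two meet in the leading constant.

The table gives the cost of hijacking an asymptotically optimal learner with two arms and gap $\Delta$, for an attacker who does not see the current noise. The constant $\gamma_p$ is defined in (1).

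| Norm | Least robust learner | UCB and Thompson Sampling | Most robust learner |
|---|---|---|---|
| $1\le p<2$ | $\sqrt{2L}$ | $\sqrt{2L}$ | $o(L^{1/p})$, and any such rate can be exceeded |
| $p=2$ | $\sqrt{2L}$ | $\sqrt{2L}$ | $\sqrt{2L}$ |
| $2<p<\infty$ | $T^{1/p-1/2+o(1)}$ | $(\gamma_p(\Delta)L)^{1/p}$ | $(\gamma_p(\Delta)L)^{1/p}$ |

Two other lines of work supply ideas that we use. Fan and Glynn (2025) showed that asymptotically optimal Gaussian bandit algorithms suffer linear regret with probability $T^{-1+o(1)}$ on clean data. This is the zero-budget end of our law, and our attack with a small budget builds on their change of measure. Kumar et al. (2022), extending Cohen et al. (2019), certify sequential policies against $\ell^2$ attacks by adding Gaussian noise to each observation. Their certified radius is proportional to the standard deviation of the added noise. Our defense obtains its radius from the environment's own noise, even though the attacker knows that noise.

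Rakhsha et al. (2020) use $\ell^p$ costs in attacks on reinforcement learning, and Wang et al. (2024) give order-wise regret bounds under $\ell^1$ budgets. Lykouris et al. (2018), Gupta et al. (2019) and Jin and Zhou (2026) study a different model, in which the attacker commits before seeing the arm.

Section 2 sets up the problem. Section 3 treats general $p$, Section 4 treats the special role of $p=2$, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Problem Formulation

There are $K\ge2$ arms and $T$ rounds. The $i$-th pull of arm $a$ yields $\mu_a+z_{a,i}$, where the $z_{a,i}$ are independent $\mathcal N(0,1)$. We call this array of rewards the *table*. Other known variances follow by scaling. Let $\bar z_{a,n}$ be the average of $z_{a,1},\dots,z_{a,n}$, and let $N_a(t)$ count the pulls of $a$ up to round $t$.

In round $t$ the learner pulls $a_t$, the environment generates $r_t$, and the learner receives $r_t+\epsilon_t$. The attack cost is
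$$C_p=\Big(\sum_{t\le T}|\epsilon_t|^p\Big)^{1/p},\qquad 1\le p<\infty .$$

The true means are labeled $\mu_1>\dots>\mu_K$, and $\Delta=\mu_1-\mu_2$. The regret is $R(T)=\sum_a(\mu_1-\mu_a)\mathbb E N_a(T)$. The target is $a^*=k+1$ for some $k\ge1$, and $d_a=\mu_a-\mu_{a^*}$ for $a\le k$. Both parties may know $T$. All limits are taken as $T\to\infty$ with the other parameters fixed.

### 2.1 Learner model

The following conditions concern clean runs. They are required for every mean vector in $\mathbb R^K$ with a unique best arm, and every arm $a$ with gap $g>0$.

- A learner is *good* if $\mathbb EN_a(T)\le T^{o(1)}$.
- For $\kappa\ge1$, it is *$\kappa$-efficient* if $\mathbb EN_a(T)\le(2\kappa/g^2+o(1))L$.
- It is *asymptotically optimal* if it is $1$-efficient (Lai and Robbins, 1985).

Let $\tilde\mu_a$ be the average reward received from arm $a$. Both algorithms below pull each arm once and then pull the arm with the largest score.

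**UCB$(\kappa)$** uses the score $\tilde\mu_a+\sqrt{2\kappa f_t/N_a}$, with either $f_t=\log t$ or $f_t=L$. It is $\kappa$-efficient (Lemma 2). Jun et al., Liu and Shroff, and Zuo use $\kappa=9/2$.

**Thompson Sampling** draws independent scores from $\mathcal N(\tilde\mu_a,1/N_a)$. Korda et al. (2013) prove that its clean regret divided by $L$ tends to the sum of $2/g$ over the suboptimal arms. Together with Lemma 2(b), this makes it $1$-efficient. This is the only bandit result that we use without proof.

### 2.2 Attack model

The attacker knows the learner and the means, and sees $a_1,\dots,a_t$ before choosing $\epsilon_t$. It does not see the learner's private coins. We consider two extremes.

- A *predictable* attacker sees past rewards but not $r_t$. The oracle constant attack is of this kind.
- A *clairvoyant* attacker sees the entire table in advance.

The general online attacker of Liu and Shroff lies between the two.

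An attack *hijacks* the learner if $\mathbb EN_{a^*}(T)=T-o(T)$. The *price* is at most $c_T$ if some hijacking attack has $\mathbb EC_p\le c_T$ for large $T$. It is at least $c_T$ if every hijacking attack has $\mathbb EC_p\ge c_T$ for large $T$. In a bound on the price, $o(1)$ may be replaced by any fixed positive number.

An attacker has *budget* $C$ if $C_p\le C$ on every history. Any attacker can be stopped just before it would exceed $C$, and this does not change the run on the event $\{C_p\le C\}$. So, to prove that the price is at least $(1-o(1))c_T$, it suffices to show that
$$\mathbb P\{N_{a^*}(T)\ge T/2\}\to0$$
for every fixed $\eta>0$ and every attacker with budget $(1-\eta)c_T$.

## 3. Attacks in the $\ell^p$ Norm

### 3.1 Constant attacks on any efficient learner

We begin by optimizing the constants in the attack of Liu and Shroff. For $d>0$, let
$$\gamma_p(d)=\inf_{v>d}\frac{2v^p}{(v-d)^2}=
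\begin{cases}0,&p<2,\\ 2,&p=2,\\ \dfrac{p^p\,d^{\,p-2}}{2(p-2)^{p-2}},&p>2.\end{cases}\tag{1}$$
For $p>2$ the infimum is attained at $v=pd/(p-2)$. For $p\le2$ it is approached as $v\to\infty$.

**Theorem 1.** *Against predictable attackers, the price of every $\kappa$-efficient learner is at most*
$$\Big(\Big[\kappa\sum_{a\le k}\gamma_p(d_a)+o(1)\Big]L\Big)^{1/p}.$$

*Proof.* Subtract a constant $v_a>d_a$ from every reward of each arm $a\le k$. The learner then faces a clean instance whose best arm is $a^*$, so it is hijacked. Moreover,
$$(\mathbb EC_p)^p\le\sum_{a\le k}v_a^p\,\mathbb EN_a(T)\le(\kappa+o(1))L\sum_{a\le k}\frac{2v_a^p}{(v_a-d_a)^2}.$$
Now optimize each $v_a$. ∎

### 3.2 Attacks on UCB and Thompson Sampling

The next result shows that for $p\ge2$ no attack on these algorithms improves on Theorem 1, even with full knowledge of future rewards.

**Theorem 2.** *The price of UCB$(\kappa)$, and of Thompson Sampling with $\kappa=1$, is*
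$$(1+o(1))\times\begin{cases}k^{1/p}\sqrt{2\kappa L},&1\le p\le2,\\[2pt] \big(\kappa L\sum_{a\le k}\gamma_p(d_a)\big)^{1/p},&2\le p<\infty.\end{cases}$$
*The upper bounds use predictable attackers, and the lower bounds hold for clairvoyant attackers.*

The proof is in Appendix A.2. For $p<2$, an optimal attack poisons one reward of each better arm. For $p>2$, it poisons $\Theta(L)$ rewards of each by a bounded amount.

### 3.3 Attacks with a smaller budget

An attacker who cannot afford a hijack can still make the learner's natural failures more likely. The effect on expected regret is as follows.

**Theorem 3.** *Let $p\ge2$ and $\beta>0$, and let the budget be $(\beta\gamma_p(\Delta)L)^{1/p}$. Put $\theta=1-(\sqrt\kappa-\sqrt\beta)_+^2$.*

*(a) Against every $\kappa$-efficient learner, predictable attackers can force $R(T)\ge T^{\theta-o(1)}$.*

*(b) UCB$(\kappa)$ with $f_t=L$ has $R(T)\le L^{O(1)}+T^{\theta+o(1)}$ against all clairvoyant attackers.*

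The proof is in Appendix A.3. Thus $\kappa=(1+\sqrt\beta)^2$ is the smallest efficiency factor that permits subpolynomial regret under this budget. An asymptotically optimal learner suffers polynomial regret for every $\beta>0$.

## 4. Attacks in the $\ell^2$ Norm

### 4.1 Predictable attacks on any learner

The constant attack uses only the learner's regret guarantee. In $\ell^2$, that guarantee also yields a lower bound. We need a known inequality for adaptive Gaussian shifts. The argument is the Rényi divergence method of Mironov (2017), and Kumar et al. (2022) give a sharper form. Let $\psi(u)=\sqrt{2\log(1/u)}$.

**Lemma 1.** *Suppose that finitely many numbers $Y_1,Y_2,\dots$ are revealed in sequence. Given the past, $Y_i$ is $\mathcal N(0,1)$ under $Q$ and $\mathcal N(h_i,1)$ under $P$. Here $h_i$ depends only on the past, and $\sum_ih_i^2\le c^2$ on every history. All other data have the same conditional laws under $P$ and $Q$. Then, for every statistic $X\in[0,1]$ with positive mean and every $\alpha>1$,*
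$$\mathbb E_PX\le e^{(\alpha-1)c^2/2}\,(\mathbb E_QX)^{1-1/\alpha},\tag{2}$$
$$|\psi(\mathbb E_PX)-\psi(\mathbb E_QX)|\le c.\tag{3}$$

A proof is included in Appendix A.1. On the logarithmic scale, the bound turns out to be tight for every asymptotically optimal learner.

**Theorem 4.** *Let $p=2$ and $0<x<1$, and consider predictable attackers.*

*(a) Every good learner has $R(T)\le T^{2x-x^2+o(1)}$ under budget $x\sqrt{2L}$. Its price is at least $(1-o(1))\sqrt{2L}$.*

*(b) For every asymptotically optimal learner, the supremum of $R(T)$ under this budget is $T^{2x-x^2+o(1)}$. If the target is the second-best arm, the price is $(1+o(1))\sqrt{2L}$.*

*Proof.* Let $X=1-N_1(T)/T$, whose clean mean is at most $T^{-1+o(1)}$. Apply Lemma 1 with $Y_t=r_t+\epsilon_t-\mu_{a_t}$ and $h_t=\epsilon_t$, counting $a_t$ and the attacker's coins as part of the past. This is valid because past raw rewards can be recovered recursively from the delivered ones.

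With $c=x\sqrt{2L}$, inequality (3) gives $\mathbb EX\le T^{-(1-x)^2+o(1)}$ under attack. This bounds the regret. It also shows that $\mathbb P\{N_{a^*}(T)\ge T/2\}\le2\,\mathbb EX\to0$, which proves (a).

For (b), combine (a) with Theorem 1 and with Theorem 3(a) at $\kappa=1$, $\beta=x^2$. ∎

Part (a) has two consequences for the original $\ell^1$ cost. First, $C_1\ge C_2$, so no good learner has $\ell^1$ price below $(1-o(1))\sqrt{2L}$ against predictable attackers. Second, if $|\epsilon_t|\le\epsilon_{\max}$, then $C_1\ge C_2^2/\epsilon_{\max}$, so a hijack costs at least $(2-o(1))L/\epsilon_{\max}$. Among bounded predictable attacks, the $O(\log T)$ bound of Liu and Shroff is therefore optimal against *every* learner with logarithmic regret.

### 4.2 Beyond predictable attacks: defense by block resampling

Theorem 4(a) fails if the attacker sees $r_t$, because a learner may react to the fine digits of its rewards. Adding a little noise to each reward does not repair this.

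**Proposition 1.** *Let $0<w\le1/10$ and $0\le\tau\le w/8$. Suppose that independent $\mathcal N(0,\tau^2)$ noise is added to every reward after the attack. There is a learner, asymptotically optimal for variance $1+\tau^2$, that an attacker who sees $r_t$ can hijack with $\ell^2$ budget $2w\sqrt L$.*

The proof is in Appendix B.1. In general, adding noise of variance $\tau^2$ certifies the radius $\tau\sqrt{2L}$ and multiplies the optimal regret by $1+\tau^2$. Certifying the radius $\sqrt{2L}$ in this way doubles the regret. We now obtain the same radius with no first-order loss.

**Block resampling.** Fix $\kappa\ge1$, and let $m=\lceil L^{3/4}\rceil$ and $J=\lceil L^{1/2}\rceil$. The pulls of each arm are grouped into blocks. A block $b$ turns $n_b$ real pulls into $m_b$ synthetic rewards:

- The first $J$ blocks of each arm are *early*, with $m_b=m$ and $n_b=\lfloor\kappa m\rfloor+1$.
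- All further blocks are *late*, with $m_b=1$ and $n_b=\lceil\kappa\rceil+1$.

Run the given learner with horizon $T$, and answer its requests from one queue per arm. When the requested queue is empty, run the next block of that arm:

1. Pull the arm $n_b$ times, and let $\bar r$ be the average reward received.
2. Set $y_b=\bar r+\sqrt{1/m_b-1/n_b}\;G_b$, where $G_b$ is a fresh standard normal.
3. Draw fresh standard normals $W_1,\dots,W_{m_b}$ with average $\bar W$, and enqueue the numbers $y_b+W_i-\bar W$.

Stop after $T$ real pulls.

**Theorem 5.** *Apply block resampling with parameter $\kappa$ to a good learner.*

*(a) For $0<x<1$, the resulting learner has $R(T)\le T^{2x-x^2+o(1)}$ against all clairvoyant attackers with $\ell^2$ budget $x\sqrt{2\kappa L}$. Its $\ell^2$ price against such attackers is at least $(1-o(1))\sqrt{2\kappa L}$.*

*(b) If the given learner is asymptotically optimal, the resulting learner is $\kappa$-efficient.*

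The proof is in Appendix B.2. Its idea is that the early rewards reach the learner through only $KJ$ slightly blurred averages. Knowing these in advance improves the attacker's odds by a factor of only $T^{o(1)}$. Late blocks are protected by added noise alone, and they contribute negligibly to clean regret. Resampling from a sufficient statistic is classical, and the bound on the attacker's advantage resembles the max-information argument of Dwork et al. (2015).

For $\kappa=1$, Theorem 5 shows that the conclusions of Theorem 4 hold against clairvoyant attackers once the learner is resampled. For every $\kappa$, Theorem 1 shows that the price $\sqrt{2\kappa L}$ is the largest possible when the target is the second-best arm.

### 4.3 Other norms

For $p\ne2$, asymptotic optimality does not determine even the order of the price.

**Theorem 6.** *(a) Let $p<2$ and $c_T=o(L^{1/p})$. Some asymptotically optimal learner has price at least $c_T$ against clairvoyant attackers.*

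*(b) Let $p>2$. Some asymptotically optimal learner has price $T^{1/p-1/2+o(1)}$ against predictable attackers. No good learner has a smaller exponent.*

The proof is in Appendix B.3. For $p=1$, Theorem 1 improves the cost $O(\log T)$ to $o(\log T)$ for every $\kappa$-efficient learner. Part (a) shows that no single sublogarithmic rate works for all of them.

## 5. Conclusion

The norm used to measure an attack changes which algorithms are robust. With two arms and predictable attackers, UCB and Thompson Sampling are the easiest asymptotically optimal learners to hijack when $p<2$ and the hardest when $p>2$. At $p=2$ all asymptotically optimal learners have the same price. Block resampling preserves that price against attackers who know every reward.

Our analysis of UCB uses only sub-Gaussian tails. The learner-independent law uses Gaussian noise and optimality over all real means, and we do not claim it for other models. Our attacks may use the means, although for two arms and $p=2$ any fixed shift $v>\Delta$ is within a factor $v/(v-\Delta)$ of optimal against an asymptotically optimal learner.

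## A. Details on the attacks in the $\ell^p$ norm

### A.1 Standard tools

*Proof of Lemma 1.* We may assume $c>0$. The likelihood ratio is $\Lambda=\exp\sum_i(h_iY_i-h_i^2/2)$. The variable $\exp\sum_i(\alpha h_iY_i-\alpha^2h_i^2/2)$ has $Q$-mean one, so $\mathbb E_Q\Lambda^\alpha\le e^{\alpha(\alpha-1)c^2/2}$. Hölder's inequality and $X^{\alpha/(\alpha-1)}\le X$ give (2).

Let $u=\psi(\mathbb E_QX)$. If $u>c$, then $\alpha=u/c$ gives $\mathbb E_PX\le e^{-(u-c)^2/2}$. Hence $\psi(\mathbb E_PX)\ge u-c$, which is trivial when $u\le c$. Applying this to $Y_i-h_i$, with $P$ and $Q$ exchanged, completes (3). ∎

We allow UCB to start with $n_0=o(L)$ pulls of each arm. Only Theorem 6(a) uses $n_0>1$. The following facts are classical, and part (b) is due to Lai and Robbins.

**Lemma 2.** *(a) Suppose that arms $a$ and $b$ are never poisoned and $g=\mu_b-\mu_a>0$. Then UCB$(\kappa)$ has $\mathbb EN_a(T)\le(2\kappa/g^2+o(1))L$, whatever is done to the other arms.*

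*(b) For a good learner on a clean instance, an arm $a$ with gap $g>0$, and any $\eta>0$, we have $\mathbb P\{N_a(T)\le2L/(g+2\eta)^2\}\to0$.*

*Proof.* (a) Fix $0<\eta<g/2$. The probability that the score of $b$ is at most $\mu_b-\eta$ in round $t$ is at most
$$\sum_{n\ge1}e^{-(\eta\sqrt n+\sqrt{2\log t})^2/2}=O\big(t^{-1}e^{-\eta\sqrt{2\log t}}\big),$$
which is summable in $t$. In any other round after the initial pulls, a pull of $a$ with current count $n$ requires $n\le2\kappa L/(g-2\eta)^2$ or $\bar z_{a,n}>\eta$. The expected number of $n$ with $\bar z_{a,n}>\eta$ is finite. Let $\eta\downarrow0$.

(b) Let $n=\lfloor2L/(g+2\eta)^2\rfloor$. If $\mu_a$ is raised by $g+\eta$, arm $a$ becomes the unique best arm. By Markov's inequality, $\{N_a(T)\le n\}$ then has probability at most $T^{-1+o(1)}$. This event depends on the rewards of $a$ only through the first $n$. Apply (3) with $c=(g+\eta)\sqrt n\le\frac{g+\eta}{g+2\eta}\sqrt{2L}$. ∎

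### A.2 Proof of Theorem 2

**Upper bounds.** For $p\ge2$, use Theorem 1. For $p<2$, subtract $(1+\eta)\sqrt{2\kappa L}$ from the first reward of each arm $a\le k$. The cost is $(1+\eta)k^{1/p}\sqrt{2\kappa L}$. By the strong law, with probability $1-o(1)$ all raw empirical means, at all sample sizes, lie in $[-L^{1/4},L^{1/4}]$.

Under UCB, each attacked arm then has score at most $L^{1/4}-\eta\sqrt{2\kappa L}$. This is below the target's score, so the arm is never pulled again. By Lemma 2(a), arms worse than the target receive $O(L)$ expected pulls.

Under Thompson Sampling, with probability $1-o(1)$ none of the at most $kT$ standard normal draws for the attacked arms exceeds $\sqrt{2L}$. Their scores then obey the same bound until one of them is pulled again. Couple the run with Thompson Sampling on the remaining arms. In round $t\ge2$ of that run, after the initial pulls, the most pulled arm has at least $(t-1)/K$ pulls. Its score falls more than $L^{1/4}$ below its empirical mean with probability at most $e^{-\sqrt L(t-1)/(2K)}$. These probabilities sum to $o(1)$.

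So with probability $1-o(1)$ no attacked arm wins a round, and the two runs agree. The coupled run pulls its best arm $a^*$ in all but $O(L)$ expected rounds.

**Lower bounds.** These follow from the next lemma as $\eta\downarrow0$, by the stopping argument of Section 2.2.

**Lemma 3.** *Fix $\eta\in(0,1/2)$ such that any two means differ by more than $4\eta$, and let $\kappa'=(1-2\eta)^2\kappa$. Consider either algorithm and any clairvoyant attacker with budget $O(L)$. With probability $1-o(1)$, the event $N_{a^*}(T)\ge T/2$ implies*
$$C_p^p\ge\begin{cases}k\,n_0^{1-p/2}(2\kappa'L)^{p/2},&p\le2,\\[2pt] \kappa'L\sum_{a\le k}\gamma_p(d_a-3\eta),&p\ge2.\end{cases}$$

*Proof.* By a union bound, with probability $1-o(1)$,
$$|\bar z_{a,n}|\le\eta+\eta\sqrt{L/n}\quad\text{for all }a,n,\tag{4}$$
and all standard normal draws of Thompson Sampling have absolute value at most $2\sqrt L$. Call this event $\mathcal G$.

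Let $M=\lceil L^{p+1}\rceil$. The average perturbation of $n$ rewards is at most $C_pn^{-1/p}$ in absolute value, which is $o(1)$ for $n\ge M$. Hence, on $\mathcal G$ and for large $T$, every arm with at least $M$ pulls has a score within $2\eta$ of its true mean.

Fix $a\le k$. We claim that, outside an event of probability $o(1)$, $N_{a^*}(T)\ge T/2$ implies that in some round
$$\tilde\mu_a+(1-\eta)\sqrt{2\kappa L/n}\le\mu_{a^*}+2\eta,\tag{5}$$
where $n\ge n_0$ is the current count of arm $a$.

For UCB, take the last round $t$ in which the target is pulled. Then $t\ge T/2$, and the score of $a$ is at most that of the target. This gives (5) for large $T$.

For Thompson Sampling, consider the $\lfloor T/4\rfloor$ rounds after the target's $M$-th pull. Call such a round a *hit* if the score of $a$ exceeds $\mu_{a^*}+2\eta$. Suppose that $\mathcal G$ holds and $N_{a^*}(T)\ge T/2$.

The target is pulled again after these rounds. So no better arm has reached $M$ pulls by their end, since it would outscore the target from then on. In a hit, the pulled arm has score above $\mu_{a^*}+2\eta$. It is therefore neither the target nor a worse arm with at least $M$ pulls. Thus every hit pulls an arm with fewer than $M$ pulls, and there are at most $KM$ hits.

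In each round in which (5) fails, a hit has probability at least
$$q=\mathbb P\{\mathcal N(0,1)>(1-\eta)\sqrt{2L}\}\ge T^{-1+\eta},$$
conditionally on the table and the past. Until (5) first holds, the process $2^{-\text{hits}}(1-q/2)^{-\text{rounds}}$ is a supermartingale. The probability that (5) fails throughout and at most $KM$ hits occur is therefore at most $2^{KM}(1-q/2)^{\lfloor T/4\rfloor}=o(1)$. This proves the claim.

Let $v$ be the average amount subtracted from the $n$ rewards in (5). By (4) and (5),
$$v\ge d_a-3\eta+\sqrt{2\kappa'L/n}.$$
By Jensen's inequality, arm $a$ contributes at least $nv^p$ to $C_p^p$. For $p\le2$, this is at least $n_0^{1-p/2}(2\kappa'L)^{p/2}$. For $p\ge2$, the bound $n\ge2\kappa'L/(v-d_a+3\eta)^2$ gives $nv^p\ge\kappa'L\gamma_p(d_a-3\eta)$. Sum over $a\le k$. ∎

### A.3 Proof of Theorem 3

Let $B=\beta\gamma_p(\Delta)$, so that the budget is $C=(BL)^{1/p}$.

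**(a)** Fix $\kappa'>\kappa$ and $v>\Delta$. Set
$$n=\lfloor BL/v^p\rfloor,\qquad \xi=\sqrt{2\kappa'v^p/B},$$
so that $n=(2\kappa'+o(1))L/\xi^2$. The attacker subtracts $\min\{v,\Delta+\xi\}$ from each of the first $n$ rewards of arm 1. This respects the budget.

Let $Q$ be the clean law when $\mu_1$ is replaced by $\mu_2-\xi$, and let $E=\{N_1(T)\le n\}$. By efficiency and Markov's inequality, $Q(E)\ge1-\kappa/\kappa'-o(1)$. Hence $\psi(Q(E))=O(1)$.

The event $E$ depends on the delivered rewards of arm 1 only through the first $n$. Under the attack, their mean exceeds their $Q$-mean by $(\Delta+\xi-v)_+$. By (3),
$$\psi(\mathbb P(E))\le O(1)+(\Delta+\xi-v)_+\sqrt n=\sqrt{2L}\,\Big[\Big(\sqrt{\kappa'}-(v-\Delta)\sqrt{\tfrac{B}{2v^p}}\Big)_++o(1)\Big].$$
By (1), the supremum of $(v-\Delta)\sqrt{B/(2v^p)}$ over $v>\Delta$ is $\sqrt\beta$. Since $R(T)\ge\Delta(T-n)\mathbb P(E)$, optimizing $v$ and letting $\kappa'\downarrow\kappa$ proves (a).

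**(b)** Fix $0<\eta<\Delta/4$ and let $d=\Delta-3\eta$. Let $\mathcal B$ be the event that the score of arm 1 is ever at most $\mu_2+2\eta$.

For large $T$, a suboptimal arm with $n\ge M=\lceil L^{p+1}\rceil$ pulls has score at most $\mu_2+\bar z_{a,n}+\eta$. Outside $\mathcal B$, it can be pulled again only if $\bar z_{a,n}>\eta$. Therefore $R(T)=O(M+T\,\mathbb P(\mathcal B))$.

Applying (1) with $v=Cn^{-1/p}$ gives $(Cn^{-1/p}-d)\sqrt n\le\sqrt{2BL/\gamma_p(d)}$ for every $n$. On $\mathcal B$, some $n$ therefore satisfies
$$-\sqrt n\,\bar z_{1,n}\ge\sqrt{2\kappa L}+(\Delta-2\eta-Cn^{-1/p})\sqrt n\ge\sqrt{2L}\Big(\sqrt\kappa-\sqrt{B/\gamma_p(d)}\Big)+\eta\sqrt n .$$
If the last bracket is positive, a union bound over $n$ gives
$$\mathbb P(\mathcal B)=O\Big(T^{-(\sqrt\kappa-\sqrt{B/\gamma_p(d)})^2}\Big).$$
Otherwise use $\mathbb P(\mathcal B)\le1$. Let $\eta\downarrow0$. ∎

## B. Details on the attacks in the $\ell^2$ norm

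### B.1 Proof of Proposition 1

Let $S$ be the set of points within $w/4$ of $w\mathbb Z$, and let $n=\lceil8L\rceil$. The learner runs UCB$(1)$, rescaled to variance $1+\tau^2$. If at least $0.85n$ of its first $n$ observations lie in $S$, it switches permanently to $a^*$.

Up to a null set, the complement of $S$ is $S+w/2$. Shifting a Gaussian of variance at least one by $w/2$ changes probabilities by at most $w/(2\sqrt{2\pi})$. So each clean observation lies in $S$ with conditional probability at most $0.6$. By the Azuma–Hoeffding inequality, the switch occurs with probability at most $e^{-n/8}\le1/T$. It adds only $O(1)$ expected suboptimal pulls.

The attacker rounds each of the first $n$ rewards to the nearest point of $w\mathbb Z$. This costs at most $w\sqrt n/2\le2w\sqrt L$. These observations then lie in $S$ independently, each with probability at least $\mathbb P\{|\mathcal N(0,1)|\le2\}>0.95$. The switch occurs with probability $1-o(1)$. ∎

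### B.2 Proof of Theorem 5

**Clean runs.** Without an attack, a block of arm $a$ has $y_b\sim\mathcal N(\mu_a,1/m_b)$, independently of $(W_i-\bar W)_i$. The synthetic rewards of arm $a$ are therefore independent $\mathcal N(\mu_a,1)$. Since $n_b>m_b$, the given learner makes at most $T$ requests.

Let $N_a^\circ$ be its number of requests for $a$ in a full clean run of length $T$. Under the natural coupling, the number of real pulls satisfies
$$N_a(T)\le(\kappa+1/m)N_a^\circ+\kappa m+1+(\kappa+2)(N_a^\circ-mJ)_+.\tag{6}$$
In particular, the resulting learner is good.

Suppose that the given learner is asymptotically optimal and that $a$ has gap $g>0$. Since $mJ/L\to\infty$, Lemma 2(b) gives
$$\mathbb E\min\{N_a^\circ,mJ\}\ge(2/g^2-o(1))L.$$
Subtracting this from $\mathbb EN_a^\circ\le(2/g^2+o(1))L$ yields $\mathbb E(N_a^\circ-mJ)_+=o(L)$. As $m=o(L)$, inequality (6) proves (b).

**Attacked runs.** Fix the attacker's coins, and let $C=x\sqrt{2\kappa L}$ be its budget. Let $X=1-N_1(T)/T$, and let $q\le T^{-1+o(1)}$ be its clean mean. Write the table as $\omega=(\omega',\omega'')$, where $\omega'$ holds the entries of the $KJ$ early blocks and $\omega''$ holds the rest.

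For a block $b$ of arm $a$, let $Z_b$ be the sum of its noise terms divided by $\sqrt{n_b}$. Let $e_b$ be the sum of its perturbations divided by $\sqrt{n_b}$. The $Z_b$ are independent standard normals. By the Cauchy–Schwarz inequality, $\sum_be_b^2\le C^2$ on every history. With $\rho_b^2=m_b/n_b$ and $s_b^2=1-\rho_b^2$,
$$\sqrt{m_b}\,(y_b-\mu_a)=\rho_bZ_b+s_bG_b+\rho_be_b.\tag{7}$$
Given $\omega$, the value $e_b$ is determined before $G_b$ is used. All early blocks share the same values $\rho$ and $s$, and $s^2\ge1/(\kappa m+1)$.

*Step 1: replace the early noise by noise the attacker does not know.* For each early block, whether or not it is reached, let $V_b=\rho Z_b+sG_b$. The run is a function of $\omega$, the $V_b$ and the remaining private coins. Given $\omega$, the $V_b$ are independent $\mathcal N(\rho Z_b,s^2)$. The ratio of this density to the standard normal density is
$$\frac1s\exp\Big(\frac{v^2}2-\frac{(v-\rho Z_b)^2}{2s^2}\Big)=\frac1s\exp\Big(\frac{Z_b^2}2-\frac{(Z_b-\rho v)^2}{2s^2}\Big)\le\frac{e^{Z_b^2/2}}s .$$

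Consider the modified experiment in which the $V_b$ are fresh standard normals, independent of $\omega$. The attacker applies the same rule to $\omega$ and the actions. Let $F(\omega)$ be the conditional mean of $X$ in this experiment. Then
$$\mathbb E[X\mid\omega]\le F(\omega)\prod_{b\text{ early}}\frac{e^{Z_b^2/2}}s.\tag{8}$$

*Step 2: remove the attack.* Fix $\omega$ in the modified experiment. By (7), an early block reveals a standard normal shifted by $h_b=\rho e_b$. A late block reveals $G_b$ shifted by $h_b=\rho_be_b/s_b$.

For early blocks $\rho^2\le1/\kappa$, and for late blocks $\rho_b^2/s_b^2=1/\lceil\kappa\rceil$. Hence $\sum_bh_b^2\le C^2/\kappa=2x^2L$, and each $h_b$ is a function of the past. Inequality (2) with $\alpha=1/x$ gives
$$F(\omega)\le T^{x-x^2}F_0(\omega'')^{1-x},\tag{9}$$
where $F_0$ is the conditional mean of $X$ in the modified experiment without an attack.

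That experiment does not use $\omega'$, so $F_0$ depends only on $\omega''$. Also $\mathbb EF_0(\omega'')=q$, because in a real clean run the $V_b$ are likewise standard normals independent of $\omega''$.

*Step 3: average over the table.* The probability that some early block has $|Z_b|>L$ is at most $2KJe^{-L^2/2}$. Moreover,
$$\mathbb E\big[e^{Z_b^2/2}\mathbf 1\{|Z_b|\le L\}\big]=\frac{2L}{\sqrt{2\pi}}\le L.$$
Combine (8) and (9), use the independence of $\omega'$ and $\omega''$, and apply Jensen's inequality to $F_0^{1-x}$. This gives
$$\mathbb EX\le2KJe^{-L^2/2}+(L/s)^{KJ}\,T^{x-x^2}q^{1-x}.$$

Since $KJ\log(L/s)=O(\sqrt L\log L)=o(L)$, we obtain $\mathbb EX\le T^{-(1-x)^2+o(1)}$, uniformly over attackers. Both claims of (a) follow as in Theorem 4. ∎

### B.3 Proof of Theorem 6

**(a)** We may assume $c_T\ge\sqrt L$. Run UCB$(1)$ with
$$n_0=\big\lceil L\,(c_T^p/L)^{2/(2-p)}\big\rceil=o(L)$$
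initial pulls of each arm. It is asymptotically optimal by Lemma 2(a). Since $n_0^{1-p/2}L^{p/2}\ge c_T^p$, Lemma 3 shows that its price is at least $(\sqrt2-o(1))c_T$.

**(b)** Let $n=2\lfloor T/L\rfloor$. The learner runs UCB$(1)$. When an arm reaches $n$ pulls, with received rewards $u_1,\dots,u_n$, the learner computes
$$S=n^{-1/2}\sum_{i\le n}(-1)^iu_i.$$
If $S>\sqrt{2L}$, it switches permanently to $a^*$. On a clean table each arm's statistic is standard normal. The switch therefore has probability at most $K/T$, and the learner is asymptotically optimal.

The attacker adds $2(-1)^i\sqrt{L/n}$ to the $i$-th reward of every arm, for $i\le n$. Each statistic becomes $\mathcal N(2\sqrt L,1)$, so all of them exceed $\sqrt{2L}$ with probability $1-o(1)$. Some arm reaches $n$ pulls by round $Kn=o(T)$, and the learner is hijacked. The cost is at most
$$2(Kn)^{1/p}\sqrt{L/n}=T^{1/p-1/2+o(1)}.$$

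Conversely, $C_p\ge T^{1/p-1/2}C_2$ by Hölder's inequality. Theorem 4(a) then gives the matching lower bound for every good learner. ∎
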